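\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{The Exact Risk of Teaching a Gaussian Mean\\ with a Training Subset, in Any Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A teacher who knows the mean of a Gaussian keeps $k$ of $n$ $iid$ items so that their average is as close to the mean as possible. Ma et al.\ showed that on the real line, for fixed $k$, the risk is $n^{-k+o(1)}$. We determine the law of this risk up to a factor $1+o(1)$, for every covariance and every norm in dimension $d\le\infty$, whenever $k\le n/2$ and $\min(k,d)=o(n)$. The last condition cannot be dropped. For arbitrary measurable risks we show that half-spaces are the hardest targets, which gives the best possible general guarantee for all $n$ and $k$.
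\end{abstract}

\section{Introduction}

A training set of $n$ items contains $N=\binom nk$ subsets of size $k$. A teacher who knows the target hands the best of them to a learner, who outputs the average. Are these $N$ overlapping subsets worth as much to the teacher as $N$ independent training sets?

Ma, Nowak, Rigollet, Zhang and Zhu~\cite{ma} introduced this kind of selection under the name super-teaching. Their main theorem treats a Gaussian on the real line and a fixed $k$. It says that the best subset reduces the risk of the full sample by a factor $k^{k-\epsilon-1/2}n^{-k+1/2+2\epsilon}$, and it leaves growing $k$ open. The strongest later result we know of, due to Barak-Pelleg and Berend~\cite{bb}, allows $k=o(n^{1/3})$ and general densities. It is also one-dimensional and loses a factor $n^\epsilon$.

The answer can look quite different off the real line. Suppose each item is an unknown curve on $[0,1]$ plus an independent Brownian motion, and the error is measured in the sup norm. The average of all items has error of order $n^{-1/2}$. We will show that for every $k=o(n)$ the best $k$ items have error
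\[
(1+o(1))\,\frac{\pi}{k\sqrt{8\log(n/k)}} .
\]
So no fixed $k$ helps, and super-teaching begins at $k\asymp\sqrt{n/\log n}$.

This formula is an instance of our main result, Theorem~\ref{thm:main}. If $k=o(n)$, then in every norm the best subset is as good as the best of $N$ independent training sets, up to a factor $1+o(1)$ in the risk. If $k$ is proportional to $n$, all subsets inherit a noticeable part of the error of the full sample. In dimension $o(n)$ this is the only correction: the subsets behave as if they were independent given the full-sample mean.

\section{Formal Definition of the Teaching Problem}
\label{sec:def}

Let $(\X,\|\cdot\|)$ be a separable Banach space of dimension $d\le\infty$. The training set $S$ consists of $x_i=\theta^*+\zeta_i$ for $i\in[n]$, where the $\zeta_i$ are independent copies of a nonzero centered Gaussian vector $\zeta$. Given $T\subset S$, the learner outputs the average $\hat\theta_T$ of $T$. A risk is a Borel function $R:\X\to\R$.

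\begin{definition}[after~\cite{ma}]
The optimal $k$-subset teacher selects a set $B_k(S)$ minimizing $R(\hat\theta_T)$ over $T\subset S$ with $|T|=k$. It achieves the super teaching ratio $c_n\le1$ at confidence $1-\delta$ if $\P[R(\hat\theta_{B_k(S)})\le c_nR(\hat\theta_S)]>1-\delta$ for all large $n$.
\end{definition}

We write
\[
N=\binom nk,\qquad L=\log N,\qquad a=\frac kn,\qquad \sigma^2=\frac a{1-a},
\]
so that $k\log(1/a)\le L\le k\log(e/a)$. Asymptotic statements concern an arbitrary sequence of problems with $n\to\infty$, in which everything else may depend on $n$. ``Whp'' means with probability tending to $1$.

The noise has an almost surely convergent expansion $\zeta=\sum_jg_je_j$ with at most $d$ terms and independent standard normal $g_j$~\cite{bog}. When the expansion is finite we use the $g_j$ as coordinates. Then $\zeta$ has the standard Gaussian law $\gamma$ on $\R^d$, $\|\cdot\|$ is a seminorm on $\R^d$, and the $\zeta_i$ are the columns of a standard Gaussian $d\times n$ matrix $X$. Infinite expansions will be handled by truncation. We write $|\cdot|$ for the Euclidean norm, $\one_I$ for the indicator vector of $I\subset[n]$, $\one=\one_{[n]}$, and $\bar\Phi$ for the standard normal upper tail.

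\section{Analysis on Super Teaching for an Arbitrary Risk}
\label{sec:any}

Our first result assumes nothing about $R$. It therefore also covers learners who post-process the average, and teachers whose target is not $\theta^*$. Let $p(r)$ be the probability that a fresh sample of size $k$ gives risk at most $r$. Let $\Gamma_{n,k}$ be $k^{-1/2}$ times the sum of the $k$ largest among $n$ independent standard normals.

\begin{theorem}
\label{thm:any}
For every risk, all $1\le k\le n$ and all $r$,
\begin{equation}
\label{eq:any}
1-Np(r)\ \le\ \P[R(\hat\theta_{B_k(S)})>r]\ \le\ \P[\bar\Phi(\Gamma_{n,k})>p(r)] .
\end{equation}
The second inequality is an equality when $\{R\le r\}$ is a half-space. If $k=o(n)$ and $p(r)\ge N^{-1+\epsilon}$ for a fixed $\epsilon>0$, then $R(\hat\theta_{B_k(S)})\le r$ whp.
\end{theorem}

The key observation is that subset sums are nonnegatively correlated. This puts them within the scope of Neeman's extension of Borell's noise stability theorem.

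\begin{lemma}[Neeman~\cite{neeman}]
\label{lem:neeman}
Let $v_1,\dots,v_q\in\R^n$ be unit vectors with $\ip{v_i}{v_j}\ge0$ for all $i,j$, and let $g$ be standard Gaussian in $\R^n$. For every Borel set $A\subset\R^d$,
\[
\P[Xv_j\notin A\text{ for all }j]\le\P\big[\bar\Phi(\max_j\ip g{v_j})>\gamma(A)\big].
\]
\end{lemma}

Neeman's theorem concerns standard Gaussian vectors $Y_1,\dots,Y_q$ with joint covariance $M\otimes\Id$, where $M$ has nonnegative entries. It says that $\P[Y_j\in A_j\text{ for all }j]$ does not decrease when the $A_j$ are replaced by parallel half-spaces of the same measures. The lemma is the case $A_j=A^c$.

We also need a lower bound on $\Gamma_{n,k}$. Let $\mu_b$ be the expected maximum of $b$ independent standard normals. Then $\mu_b>0$ for $b\ge2$, and $\mu_b\sim\sqrt{2\log b}$. Such a maximum has variance at most $1$ by the Gaussian Poincar\'e inequality. Taking the maximum in each of $k$ disjoint blocks gives
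\begin{equation}
\label{eq:top}
\Gamma_{n,k}\ge\sqrt k\,\mu_{\lfloor n/k\rfloor}-O_P(1).
\end{equation}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:any}}]
The first inequality is the union bound. For the second, apply Lemma~\ref{lem:neeman} to the vectors $\one_I/\sqrt k$ with $|I|=k$, and to $A=\{x:R(\theta^*+x/\sqrt k)\le r\}$. If $d=\infty$, approximate $A$ in measure by sets depending on finitely many $g_j$. Both sides converge, because $N$ is finite and $\Gamma_{n,k}$ has no atoms. When $A$ is a half-space the problem is one-dimensional and the two sides coincide. If $k=o(n)$, then \eqref{eq:top} gives $\Gamma_{n,k}\ge(1-o_P(1))\sqrt{2L}$, and the last claim follows from $\bar\Phi(x)\le e^{-x^2/2}$ for $x\ge0$.
\end{proof}

\section{Analysis on Super Teaching for a Norm}
\label{sec:norm}

From now on $R(\theta)=\|\theta-\theta^*\|$ and $k\le n/2$. Theorem~\ref{thm:any} leaves a gap of $N^\epsilon$ in probability, which can mean a gap of $N^\epsilon$ in the risk. For $k\asymp n$ its two bounds do not even match in the exponent. We now close both gaps. Put
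\[
R^\star=\sqrt k\,R(\hat\theta_{B_k(S)}),\qquad W=\sqrt n\,(\hat\theta_S-\theta^*),
\]
and, with $\zeta$ independent of $S$,
\[
F(r)=\P[\|\zeta\|\le r],\qquad \Lambda(r)=N\,\P\big[\|\sqrt a\,W+\sqrt{1-a}\,\zeta\|\le r\ \big|\ W\big].
\]
Thus $\Lambda(r)$ is the expected number of $k$-subsets of risk at most $r/\sqrt k$, given the full-sample mean.

\begin{theorem}
\label{thm:main}
Suppose $1\le k\le n/2$ and $\min(k,d)=o(n)$. For every fixed $\eta>0$ and every sequence of radii $r>0$,
\begin{equation}
\label{eq:main}
e^{-\Lambda((1+\eta)r)}-o_P(1)\ \le\ \P[R^\star>r\mid W]\ \le\ e^{-\Lambda(r/(1+\eta))}+o_P(1).
\end{equation}
If $k=o(n)$, the same holds with $NF$ in place of $\Lambda$.
\end{theorem}

Since $R(\hat\theta_S)=\|W\|/\sqrt n$, the theorem also determines the realized ratio $\hat c_n=R(\hat\theta_{B_k(S)})/R(\hat\theta_S)$.

\begin{corollary}
\label{cor}
\begin{enumerate}
\item[(i)] Let $d=1$ and $\sigma^2\to s\in[0,1]$. Then $\sigma N\hat c_n$ converges in law to $\sqrt{\pi/2}\;\mathcal E\,e^{sg^2/2}/|g|$, where $\mathcal E$ is standard exponential and $g$ is an independent standard normal. In particular, at any fixed confidence the best super teaching ratio has order $\sqrt{n/k}\big/\binom nk$, for all $k\le n/2$.
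\item[(ii)] For standard Gaussian noise in Euclidean $\R^d$, with $d\to\infty$ and $d=o(L)$,
\[
\hat c_n=(1+o_P(1))\,\sigma^{-1}e^{(\sigma^2-1)/2}\,N^{-1/d}.
\]
\item[(iii)] For Brownian noise in $C[0,1]$ and $k=o(n)$, $R(\hat\theta_{B_k(S)})=(1+o_P(1))\,\pi/(k\sqrt{8\log(n/k)})$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (i), scale the variance to $1$. Then $\Lambda(x\sqrt{1-a}/N)=x\sqrt{2/\pi}\,e^{-sW^2/2}+o_P(1)$ for fixed $x>0$, and $\sigma N\hat c_n=NR^\star/(\sqrt{1-a}\,|W|)$. In (ii), $|W|^2=(1+o_P(1))d$. For $r=o(\sqrt d)$, the formula for the volume of a ball then gives
\[
\log\Lambda(r)=L+\frac d2\log\frac{er^2}{(1-a)d}-\frac{\sigma^2d}2+o_P(d).
\]
In (iii), use the classical estimate $-\log F(r)\sim\pi^2/(8r^2)$ as $r\to0$. In each case apply Theorem~\ref{thm:main} and let $\eta\to0$.
\end{proof}

Toward the theorem, assume $d<\infty$ and separate out the full-sample mean. For $|I|=k$ let
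\[
b_I=\frac{\one_I-a\one}{\sqrt{k(1-a)}},\qquad Z_I=Xb_I,\qquad \rho_{IJ}=\ip{b_I}{b_J}=\frac{|I\cap J|-ak}{k(1-a)} .
\]
Each $Z_I$ is standard Gaussian, the family $(Z_I)$ is independent of $W$, and $X\one_I/\sqrt k=\sqrt a\,W+\sqrt{1-a}\,Z_I$. So $R^\star\le r$ exactly when some $Z_I$ lies in
\begin{equation}
\label{eq:Ar}
A_r=K_r-\sigma W,\qquad K_r=\{x:\|x\|\le r/\sqrt{1-a}\},
\end{equation}
and $\Lambda(r)=N\gamma(A_r)$.

We will attach an effective dimension $D$ to such sets, and show that a small increase of the radius multiplies $\Lambda$ by $e^{\Omega(D)}$. When $D$ is large, the second moment method only gives a success probability $e^{-o(D)}$. We spend the gain in $\Lambda$ on a small reserve of items, which raises this probability to $1-o(1)$ through Lemma~\ref{lem:neeman}.

\subsection{Shifted Balls and Their Effective Dimension}

We use three known facts about $\gamma$.
\begin{itemize}
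\item[(G1)] For convex $A,A'$ and $t\in[0,1]$, $\gamma((1-t)A+tA')\ge\gamma(A)^{1-t}\gamma(A')^t$~\cite{prekopa}.
\item[(G2)] For symmetric convex $K$, the function $t\mapsto\log\gamma(e^tK)$ is concave~\cite{cfm}.
\item[(G3)] If $f$ is an even log-concave probability density with respect to $\gamma$ and $\phi$ is convex, then $\int\phi f\,d\gamma\le\int\phi\,d\gamma$~\cite{harge}.
\end{itemize}

A \emph{shifted ball} is a set $A=K+w$, where $K$ is closed, convex and symmetric with nonempty interior. Let $m$ and $\Sigma$ be the mean and covariance of $\gamma$ conditioned on $A$, and let $\Psi(x)=\log\gamma(K+x)$. Differentiating under the integral gives
\[
\nabla\Psi(w)=-m,\qquad \nabla^2\Psi(w)=\Sigma-\Id .
\]
By (G1), $\Psi$ is concave, so $\Sigma\preceq\Id$. Hence $-\Psi$ is an even convex function with $1$-Lipschitz gradient, minimized at $0$. The standard inequalities for such functions read
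\begin{equation}
\label{eq:smooth}
|m|^2\le\ip mw,\qquad \gamma(A)\,e^{|m|^2/2}\le\gamma(K).
\end{equation}
The \emph{effective dimension} of $A$ is
\[
D(A)=\tr(\Id-\Sigma)+\ip mw .
\]
Both terms are nonnegative. For standard Gaussian $Z,Z'$ with cross-covariance $\rho\,\Id$, let $Q(\rho)=\P[Z\in A,\,Z'\in A]/\gamma(A)^2$.

\begin{lemma}
\label{lem:ball}
Let $A=K+w$ be a shifted ball, $D\ge D(A)$ and $\lambda\ge1$.
\begin{enumerate}
\item[(a)] $\gamma(\lambda A+x)\le\gamma(A)\exp\big((\lambda-1)\tr(\Id-\Sigma)-\ip mx\big)$ for all $x$.
\item[(b)] $\gamma(\lambda K+x)\le\gamma(\lambda K)\le(2\lambda)^{3D}\gamma(A)$ for all $x$.
\item[(c)] $Q(\rho)\le e^{3|\rho|D}$ for $|\rho|\le3/5$, and $Q(\rho)\le\big(2/\sqrt{1-\rho^2}\big)^{3D}$ for $|\rho|<1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By (G1), $(\lambda,x)\mapsto\log\gamma(\lambda A+x)$ is concave. Its gradient at $(1,0)$ is
\begin{equation}
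\label{eq:grad}
\big(\tr(\Id-\Sigma)-|m|^2,\ -m\big),
\end{equation}
and the function lies below its tangent plane.

(b) The first inequality follows from \eqref{eq:smooth}. Since $2K=2A-2w$, part (a) gives $\gamma(A)\le\gamma(K)\le\gamma(2K)\le e^{2D}\gamma(A)\le2^{3D}\gamma(A)$. This settles $\lambda\le2$. For $\lambda\ge2$, (G2) then gives $\gamma(\lambda K)\le(\lambda/2)^{3D}\gamma(2K)$.

(c) With $\lambda=(1-\rho^2)^{-1/2}$ we have $\P[Z'\in A\mid Z]=\gamma(\lambda A-\lambda\rho Z)$, so the second bound follows from (b). By (a), for every $y$,
\[
\E[e^{\ip yZ}\mid Z\in A]=e^{|y|^2/2}\,\gamma(A-y)/\gamma(A)\le e^{|y|^2/2+\ip my}.
\]
Apply (a) to $\gamma(\lambda A-\lambda\rho Z)$, and then this bound with $y=\lambda\rho m$. As $|m|^2\le D$, we get $\log Q(\rho)\le(\lambda-1+\lambda|\rho|+\lambda^2\rho^2/2)D$. This is at most $3|\rho|D$ when $|\rho|\le3/5$.
\end{proof}

\subsection{Hitting a Shifted Ball}

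Let $\rho=\rho_{IJ}$ for independent uniform $k$-sets $I,J$. The overlap $|I\cap J|$ is hypergeometric, so $\E\rho^2=1/(n-1)$. Hoeffding's comparison with the binomial law~\cite{hoeffding} gives
\begin{equation}
\label{eq:mgf}
\E e^{s(|I\cap J|-ak)}\le\exp\big(ak(e^{|s|}-1-|s|)\big)\qquad(s\in\R).
\end{equation}
For $0\le t\le1$, the resulting Bennett bound is
\[
\P[|\rho|\ge t]\le2\exp\Big(-\frac{kt}4\log\Big(1+\frac t{2a}\Big)\Big)\le2\exp\Big(-\frac{kt^2}4\log\Big(1+\frac1{2a}\Big)\Big).
\]
Since $L\le k\log(e/a)$, there is an absolute constant $c>0$ with
\begin{equation}
\label{eq:subg}
\E e^{cL\rho^2}\le3 .
\end{equation}

\begin{lemma}
\label{lem:second}
Let $A$ be a shifted ball, $\max(1,D(A))\le D=o(L)$, and $0\le\xi\le1/5$. Then
\[
\E\,Q\big(\xi+(1-\xi)\rho\big)\le\E e^{3D(\xi+|\rho|)}+o(1)+\frac{2e^{o(D)}}{N\gamma(A)} .
\]
\end{lemma}

\begin{proof}
Put $\rho'=\xi+(1-\xi)\rho$ and $\epsilon=(D/L)^4$. If $|\rho|\le1/2$, then $|\rho'|\le3/5$, and Lemma~\ref{lem:ball}(c) gives the first term.

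If $1/2<|\rho|\le1-\epsilon$, then $1-\rho'^2\ge\epsilon/2$. So $Q(\rho')\le e^{O(D\log(L/D))}=e^{o(L)}$. By \eqref{eq:subg} this range has probability at most $3e^{-cL/4}$, so it contributes $o(1)$.

If $\rho>1-\epsilon$, then $|I\triangle J|\le2\epsilon k$. If $\rho<-1+\epsilon$, then $|I\cap J|+(1-2a)k<\epsilon k$. In that case $a>1/3$ and $|I^c\triangle J|=2|I\cap J|+(1-2a)k/a\le3\epsilon k$. So for each $I$, the number of $J$ with $|\rho|>1-\epsilon$ is at most
\[
2\Big(\frac{en}{3\epsilon k}\Big)^{3\epsilon k}=2e^{O(\sqrt\epsilon L)}=2e^{o(D)} .
\]
For these pairs use $Q\le1/\gamma(A)$.
\end{proof}

The next proposition is the main step.

\begin{proposition}
\label{prop:hit}
Let $H\to\infty$ with $H=o(L)$. Let $A=K+w$ be a shifted ball with $N\gamma(A)\ge e^H$ and $D(A)=O(H)$. Then whp some $Z_I$ lies in $A$.
\end{proposition}

\begin{proof}
Put $D=\max(D(A),H)$, so that $D\asymp H$.

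Suppose first that $H\le n^{1/4}$. Then $D\rho\to0$ in probability. With $s=12D/k=o(\log n)$, \eqref{eq:mgf} gives
\[
\E e^{6D|\rho|}\le2\exp(aks^2e^s)=2\exp(144D^2e^s/n)=O(1).
\]
By uniform integrability, $\E e^{3D|\rho|}\to1$. Lemma~\ref{lem:second} with $\xi=0$ gives $\E Q(\rho)\le1+o(1)$. By Cauchy--Schwarz, some $Z_I$ lies in $A$ with probability at least $1/\E Q(\rho)$, and we are done. From now on $H>n^{1/4}$.

\smallskip\noindent\emph{Step 1: setting aside a reserve.}
Let $k'=\lfloor H/(6\log(e/a))\rfloor$ and $n'=\lceil k'/a\rceil$. Then $k'\to\infty$ and $k'/k\asymp n'/n\asymp H/L\to0$. Partition $[n]$ into a reserve $P'$ of size $n'$, a set $J_0$ of size $2k'$, and a main pool $P$ of size $n_1=n-n'-2k'$. We only use subsets $I\cup J\cup J_0$, where $I\subset P$ has size $k_1=k-3k'$ and $J\subset P'$ has size $k'$.

We have $-2k'\le k_1-an_1\le0$, so $a_1:=k_1/n_1\le a$. With $N_1=\binom{n_1}{k_1}$,
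\[
N/N_1\le(2/a)^{3k'}(1-a)^{-n'}\le e^{6k'\log(e/a)}\le e^H .
\]
Hence $N_1\gamma(A)\ge1$ and $L_1:=\log N_1\sim L$.

Write $b_{I\cup J\cup J_0}=u_I+v_J$, where
\[
u_I=\frac{\one_I-a_1\one_P}{\sqrt{k(1-a)}},\qquad v_J=\frac{\one_J+\one_{J_0}+a_1\one_P-a\one}{\sqrt{k(1-a)}} .
\]
Every $u_I$ is orthogonal to every $v_J$, so the families $U=(Xu_I)_I$ and $(Xv_J)_J$ are independent. Summing over $P$, $P'$ and $J_0$ separately,
\[
k(1-a)\ip{v_J}{v_{J'}}=\frac{(k_1-an_1)^2}{n_1}+\big(|J\cap J'|-2ak'+a^2n'\big)+2k'(1-a)^2 .
\]
The middle term is at least $-ak'\ge-k'/2$, and the last is at least $k'/2$. Thus $\ip{v_J}{v_{J'}}\ge0$, which is the purpose of $J_0$. The same formula shows that $\xi:=|v_J|^2$ does not depend on $J$, and that $\xi\asymp k'/k\asymp H/L$.

In Steps 2 and 3, $b_I$ and $\rho_{II'}$ refer to $k_1$-subsets of $P$, so that $u_I=\sqrt{1-\xi}\,b_I$. Let $G\sim\gamma$ be independent of $X$, and set
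\[
Y=\frac1{N_1\gamma(A)}\,\#\{I:Xu_I+\sqrt\xi\,G\in A\}.
\]
Fix $\delta>0$.

\smallskip\noindent\emph{Step 2: whp $\E[Y\mid U]\ge e^{-\delta H}$.}
Let $X(t)$ be a standard Brownian motion in $\R^{d\times n_1}$, and let $Z_I(t)=X(t)b_I$. For $0\le t\le1-\xi$ put
\[
A_I(t)=\frac{A-Z_I(t)}{\sqrt{1-t}},\qquad M_t=\frac1{N_1\gamma(A)}\sum_I\gamma(A_I(t)).
\]
Since $\gamma(A_I(t))$ is the conditional probability at time $t$ that $Z_I(1)\in A$, the process $M$ is a positive continuous martingale. Moreover $M_0=1$, and $M_{1-\xi}$ has the law of $\E[Y\mid U]$.

Let $m_I$ be the mean of $\gamma$ conditioned on $A_I(t)$. Let $\pi_I$ be the probability weights proportional to $\gamma(A_I(t))$. By It\^o's formula,
\[
\frac{dM_t}{M_t}=\frac1{\sqrt{1-t}}\sum_I\pi_I\ip{m_I}{dZ_I(t)}.
\]
By Cauchy--Schwarz, the quadratic variation $V_t$ of $\log M$ therefore satisfies
\begin{equation}
\label{eq:qv}
(1-t)\frac{dV_t}{dt}=\sum_{I,I'}\pi_I\pi_{I'}\rho_{II'}\ip{m_I}{m_{I'}}
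\le\Big(\sum_{I,I'}\pi_I\pi_{I'}\rho_{II'}^2\Big)^{1/2}\sum_I\pi_I|m_I|^2 .
\end{equation}

Let $\tau$ be the first time that $M_t=e^{-\delta H}$, or $1-\xi$ if there is none. The set $A_I(t)$ is a translate of $K/\sqrt{1-t}$. For $t\le\tau$, \eqref{eq:smooth} and Lemma~\ref{lem:ball}(b) give, for every $I$,
\[
N_1\pi_I\,e^{|m_I|^2/2}\le e^\beta,\qquad \beta:=\delta H+3D\log(2/\sqrt\xi)=O(H\log(L/H)).
\]
Jensen's inequality, together with \eqref{eq:subg} for the main pool, now yields
\[
\sum_I\pi_I|m_I|^2\le2\beta,\qquad cL_1\sum_{I,I'}\pi_I\pi_{I'}\rho_{II'}^2\le2\beta+\log3 .
\]
Integrating \eqref{eq:qv} gives the deterministic bound
\[
V_\tau=O\big(\beta^{3/2}L^{-1/2}\log(1/\xi)\big)=O\big(H\sqrt{H/L}\,\log^{5/2}(L/H)\big)=o(H).
\]
The variable $\log M_\tau+V_\tau/2$ has mean $0$ and variance $\E V_\tau$. So $\log M_\tau=o_P(H)$, and whp the level $e^{-\delta H}$ is not reached.

\smallskip\noindent\emph{Step 3: the main pool leaves a large target.}
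We have $\E Y^2=\E Q(\xi+(1-\xi)\rho)$. Also $D\xi=o(H)$ and $3D|\rho|\le cL_1\rho^2+O(D^2/L)$. Lemma~\ref{lem:second}, \eqref{eq:subg} and $N_1\gamma(A)\ge1$ thus give $\E Y^2\le e^{o(H)}$. By Markov's inequality, whp $\E[Y^2\mid U]\le e^{\delta H}$. Define
\[
A'=\{x:\ Xu_I+\sqrt\xi\,x\in A\text{ for some }I\},
\]
which depends only on $U$. By Step 2 and Cauchy--Schwarz, whp
\[
\gamma(A')=\P[Y>0\mid U]\ge\frac{\E[Y\mid U]^2}{\E[Y^2\mid U]}\ge e^{-3\delta H}.
\]

\smallskip\noindent\emph{Step 4: the reserve hits the target.}
Condition on such a $U$. The set $A'$ need not be convex, but Lemma~\ref{lem:neeman} applies to it. The probability that no $Xv_J/\sqrt\xi$ lies in $A'$ is therefore at most
\begin{equation}
\label{eq:miss}
\P\big[\max_J\ip g{v_J}/\sqrt\xi\le\sqrt{6\delta H}\big].
\end{equation}
The vector $v_J-\one_J/\sqrt{k(1-a)}$ does not depend on $J$ and has length $O(\sqrt\xi)$. So the maximum equals $\sqrt{k'/(\xi k(1-a))}\;\Gamma_{n',k'}+O_P(1)$, and the factor in front of $\Gamma_{n',k'}$ is of order $1$. Since $n'/k'\ge1/a\ge2$ and $k'\log(e/a)\asymp H$, \eqref{eq:top} shows that the maximum is whp at least $c_1\sqrt H$. The constant $c_1>0$ does not depend on $\delta$. Choose $\delta<c_1^2/6$. Then \eqref{eq:miss} tends to $0$, so whp $Xu_I+Xv_J\in A$ for some $I$ and $J$.
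\end{proof}

When the effective dimension is bounded, the number of hits is asymptotically Poisson.

\begin{proposition}
\label{prop:poisson}
Let $A=K+w$ be a shifted ball with $D(A)=O(1)$ and $|\log(N\gamma(A))|=O(1)$. If $n=2k$, assume also that $0\notin A$. Then $\P[Z_I\notin A\text{ for all }I]=e^{-N\gamma(A)}+o(1)$.
\end{proposition}

The proof is a computation of factorial moments, given in the Supplemental Material.

\subsection{From Shifted Balls to the Risk}

It remains to control the effective dimension of the random sets $A_r$ in \eqref{eq:Ar}. Let $h(r)=\E\log\Lambda(r)$.

\begin{lemma}
\label{lem:h}
The function $h$ is finite, increasing, concave and differentiable on $(0,\infty)$. It satisfies
\begin{gather}
\E D(A_r)\le2\min\{rh'(r),\,d\},\qquad \operatorname{Var}\log\Lambda(r)\le rh'(r),\label{eq:h1}\\
0\le\log(NF(r))-h(r)\le a^2\,rF'(r)/F(r).\label{eq:h2}
\end{gather}
\end{lemma}

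\begin{proof}
Use the notation $\Psi,m,\Sigma$ for $K=K_r$ and $w=-\sigma W$, and recall that $\sigma\le1$. Finiteness follows from $\Psi(w)\ge\Psi(0)-|w|^2/2$. By (G1), the smooth increasing function $\log\Lambda$ is concave in $r$. Its difference quotients are monotone, so we may differentiate under the expectation. Since $A_{\lambda r}=\lambda A_r-(\lambda-1)w$, \eqref{eq:grad} and \eqref{eq:smooth} give
\[
r\,(\log\Lambda)'(r)=\tr(\Id-\Sigma)-|m|^2+\ip mw\ge\tr(\Id-\Sigma).
\]
The Jacobian of $w\mapsto m$ is $\Id-\Sigma$. Gaussian integration by parts therefore gives $\E\ip mw=\sigma^2\,\E\tr(\Id-\Sigma)$. The Gaussian Poincar\'e inequality gives $\operatorname{Var}\log\Lambda(r)\le\sigma^2\E|m|^2\le\E\ip mw$. Together with $\tr(\Id-\Sigma)\le d$, these facts prove \eqref{eq:h1}.

For \eqref{eq:h2}, write $f(W)=\Lambda(r)/(NF(r))$ and $V=\sqrt a\,W+\sqrt{1-a}\,\zeta$. Then $f$ is the density with respect to $\gamma$ of $W$ given $\|V\|\le r$. The middle expression in \eqref{eq:h2} equals $-\int\log f\,d\gamma$, which is nonnegative by Jensen's inequality. The density $f$ is even and log-concave, and $\phi(x)=\log f(x)+\sigma^2|x|^2/2$ is convex. By (G3) and $\int f\log f\,d\gamma\ge0$,
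\[
-\int\log f\,d\gamma\le\frac{\sigma^2}2\Big(d-\E\big[|W|^2\ \big|\ \|V\|\le r\big]\Big)
=\frac{\sigma^2a}2\Big(d-\E\big[|V|^2\ \big|\ \|V\|\le r\big]\Big).
\]
The equality holds because $W-\sqrt a\,V$ is independent of $V$ and has covariance $(1-a)\Id$. The last bracket equals $rF'(r)/F(r)$ by \eqref{eq:grad}, and $\sigma^2\le2a$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
We may assume $d<\infty$. Indeed, $F$ is positive and log-concave on $(0,\infty)$, hence continuous. So for fixed $n$ and $r$, truncating the expansion of $\zeta$ approximates $F(r)$, $\Lambda(r)$ and $\P[R^\star>r\mid W]$ arbitrarily well in mean.

Let $r_0$ be any sequence of radii, and let $r_j=(1+\eta)^{j/2}r_0$. By monotonicity in the radius, \eqref{eq:main} follows if every subsequence has a further subsequence, with radii $r\in[r_0,r_2]$, along which
\begin{equation}
\label{eq:goal}
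\P[R^\star>r\mid W]-e^{-\Lambda(r)}\to0\quad\text{in probability}.
\end{equation}
We pass to subsequences freely.

Suppose first that $h(r_1)\to-\infty$. The mean value theorem, applied to $-1/h$, gives $r\in[r_0,r_1]$ with
\[
\frac{rh'(r)}{h(r)^2}\le\frac{r_1}{(r_1-r_0)|h(r_1)|}\to0 .
\]
By \eqref{eq:h1} and Chebyshev's inequality, $\Lambda(r)\to0$ in probability. The union bound gives \eqref{eq:goal}.

Otherwise $h(r_1)\ge-C$ for a constant $C$. Take $r=r_2$. Concavity gives $rh'(r)=O(h(r)+C)$. Propositions~\ref{prop:hit} and~\ref{prop:poisson} hold for arbitrary sequences of sets, so they hold uniformly once the constants in their hypotheses are fixed. We may therefore apply them conditionally on $W$ when the hypotheses hold with $O_P$ in place of $O$. There are three cases.

\emph{Case 1: $h(r)$ is bounded.} By \eqref{eq:h1}, $D(A_r)$ and $\log\Lambda(r)$ are $O_P(1)$. If $n=2k$, then $\sigma=1$ and $\P[0\in A_r]=\gamma(K_r)$. This number tends to $0$, because $\gamma(K_r)\le8^{D(A_r)}\Lambda(r)/N$ by Lemma~\ref{lem:ball}(b). Proposition~\ref{prop:poisson} gives \eqref{eq:goal}.

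In the other two cases $h(r)\to\infty$. Then whp $\log\Lambda(r)\ge h(r)/2$ by \eqref{eq:h1}, so we must show that $R^\star\le r$ whp.

\emph{Case 2: $a\to0$ and $h(r)\ge\epsilon L$ for a fixed $\epsilon>0$.} Then $F(r)\ge N^{-1+\epsilon}$ by \eqref{eq:h2}, and Theorem~\ref{thm:any} applies.

\emph{Case 3: $h(r)=o(L)$, or $a$ is bounded away from $0$.} In the second alternative $L\asymp n$, and the hypothesis of the theorem forces $d=o(L)$. In both alternatives, \eqref{eq:h1} shows that $\bar D=\E D(A_r)$ is $O(h(r))$ and $o(L)$. Put $H=\min\{h(r)/2,\ \bar D+\sqrt L\}$. Then $H\to\infty$, $H=o(L)$, $D(A_r)=O_P(H)$, and whp $\Lambda(r)\ge e^H$. Proposition~\ref{prop:hit} applies. This completes the proof of \eqref{eq:main}.

Now let $k=o(n)$. Since $\eta$ is arbitrary, it suffices to find $r\in[r_0,r_1]$, along a subsequence, with $e^{-\Lambda(r)}-e^{-NF(r)}\to0$ in probability. If $NF(r_0)\to0$, take $r=r_0$ and use $\E\Lambda=NF$. Otherwise we may assume that $NF(r_0)$ is bounded away from $0$, and we take $r=r_1$. Concavity of $\log F$ gives $rF'(r)/F(r)=O(1+\log^+(NF(r)))$. The ratio $f=\Lambda(r)/(NF(r))$ has mean $1$, so \eqref{eq:h2} gives
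\[
\E(f-1-\log f)=o\big(1+\log^+(NF(r))\big).
\]
If $NF(r)$ is bounded, this forces $f\to1$ in probability. If $NF(r)\to\infty$, it forces $\Lambda(r)\to\infty$ in probability.
\end{proof}

\section{Related Work}

The closest line of work is super-teaching itself. Ma et al.~\cite{ma} proved their theorem with first and second moments. Barak-Pelleg, Berend and Kontorovich~\cite{bbk} reached $k=o(n^{1/4})$ for symmetric unimodal laws of bounded support. Barak-Pelleg and Berend~\cite{bb} obtained risk $k!/(n^{k-\epsilon}\sqrt k)$ for $k=o(n^{1/3})$ and any density bounded below near its mean, and asked how far $k$ can grow in this bound. Their class of distributions is wider than ours. For Gaussian data and $k\le n/2$, Corollary~\ref{cor}(i) answers the question. Since $\log(n^k/(k!N))\asymp k(k-1)/n$, their bound holds for every $\epsilon>0$ exactly when $k=o(\sqrt{n\log n})$. Hanneke et al.~\cite{hanneke} study selection from a worst-case data set, with the loss on that set as the benchmark.

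A second line concerns random subset sums~\cite{lueker,becchetti} and the best signed sum of random vectors~\cite{kklo}. In one dimension, Poisson limits for signed sums were proved in~\cite{bcp,bcmn}. The proof of Proposition~\ref{prop:poisson} follows their method of sorting tuples by rank. Costello~\cite{costello} treated Gaussian vectors in fixed dimension and any norm. Turner, Meka and Rigollet~\cite{tmr} treated standard Gaussian vectors in the sup norm for $d=o(n)$. Luo and Xu~\cite{luoxu} treated fractional Brownian paths, using small ball probabilities for the lower bound. With signs the target is a centered ball. For subsets it is shifted by the full-sample mean, which puts a term linear in the correlation into $\log Q$. That term is the reason for the reserve in Proposition~\ref{prop:hit}.

A third line supplies tools. Randomly centered small balls, which define $\Lambda$, also govern random quantization~\cite{dl}. Running Gaussian disorder as a Brownian motion, as in Step 2, is an idea of Comets and Neveu~\cite{cn}. Holding back a reserve is the sprinkling device of random graph theory. The inequality behind Theorem~\ref{thm:any} is Neeman's~\cite{neeman}, and our contribution there is only its use for subset selection.

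\section{Discussions and Conclusion}

We determined the risk of the optimal $k$-subset teacher for a Gaussian mean, in any norm, whenever the subset or the dimension is small compared with the sample. The following counterexample shows that some such condition is needed.

\begin{example}[Large subsets in high dimension]
Take standard Gaussian noise in Euclidean $\R^d$, with $k=n/2$ and $d=Cn$ for a large fixed integer $C$. Gordon's inequality~\cite{gordon} states that $\E\min_v|Xv|\ge\E|\zeta|-\E\max_v\ip gv$ for any finite set of unit vectors $v$. For $v=\one_I/\sqrt k$, the last term is at most $\E\sum_ig_i^+/\sqrt k=\sqrt{n/\pi}$. Since $R^\star$ is a $1$-Lipschitz function of $X$, whp $R^\star\ge\sqrt d-0.57\sqrt n$.

Now let $r=\sqrt d-0.65\sqrt n$. Whp $|W|=\sqrt d+o(\sqrt n)$. Given such a $W$, rotation invariance shows that $|W+\zeta|/\sqrt2$ has the law of $(\sum_{j\le d}(1+g_j)^2/2)^{1/2}$, up to an additive $o(\sqrt n)$. The summands have mean $1$ and variance $3/2$. By Cram\'er's theorem,
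\[
\frac1n\log\Lambda(r)\to\log2-\frac{1.3^2}3+O(C^{-1/2})
\]
in probability, and the limit is positive for large $C$. So the upper bound in \eqref{eq:main} fails for small $\eta$.
\end{example}

When $k$ and $d$ are both at least proportional to $n$, Theorem~\ref{thm:any} still gives a guarantee, but we do not know the exact risk. Two other questions remain open. Our proofs rely on the data being Gaussian, and it is unclear which other laws behave in the same way in every norm. They also give no efficient way to find the optimal subset.

\section*{Supplemental Material}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:poisson}}]
We may assume $N\gamma(A)\to\nu\in(0,\infty)$. Fix $\ell\ge1$. By the method of factorial moments, it suffices to show that the sum of $\P[Z_{I_1},\dots,Z_{I_\ell}\in A]$ over ordered $\ell$-tuples of distinct $k$-sets tends to $\nu^\ell$.

Fix $0<\epsilon<1/(2\ell)$. Call a tuple of $j\le\ell$ sets \emph{generic} if its pairwise correlations satisfy $|\rho|\le\epsilon$, some index lies in none of the sets, and each set contains an index lying in no other. We claim that the fraction of $j$-tuples that are not generic is $e^{-\Omega(L)}$. For the first condition this follows from \eqref{eq:subg}. If $a\le1/(2\ell)$, the first condition implies the other two, because $\ell k<n$ and pairwise intersections are smaller than $k/\ell$. If $a>1/(2\ell)$, view each set as a Bernoulli$(a)$ subset conditioned on its size, an event of probability at least $1/(n+1)$. Each required kind of index is then missing with probability at most $(n+1)^\ell(1-a2^{-\ell})^n=e^{-\Omega(n)}$. This proves the claim.

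\smallskip\noindent\emph{Generic tuples.}
Put $\epsilon'=\ell\epsilon$ and $\lambda=(1-\epsilon')^{-1/2}$. The correlation matrix of a generic $\ell$-tuple dominates $(1-\epsilon')\Id$. So we can write $Z_{I_i}=\sqrt{1-\epsilon'}\,G_i+\sqrt{\epsilon'}\,U_i$, where all $G_i$ and $U_i$ have law $\gamma$, and the $G_i$ are independent of each other and of $(U_i)_i$. Then
\[
\P[Z_{I_1},\dots,Z_{I_\ell}\in A]=\gamma(A)^\ell\,\E\prod_if(U_i),\qquad f(u)=\frac{\gamma(\lambda A-\lambda\sqrt{\epsilon'}\,u)}{\gamma(A)} .
\]
We have $\int f\,d\gamma=1$. By Lemma~\ref{lem:ball}(a), $f(u)\le\bar f(u):=\exp\big((\lambda-1)D(A)+\lambda\sqrt{\epsilon'}\ip mu\big)$. Since $|m|^2\le D(A)=O(1)$, we have $\bar f\to1$ in every $L^p(\gamma)$, $p<\infty$, as $\epsilon\to0$, uniformly in $n$. Hence $\int|f-1|\,d\gamma=2\int(f-1)^+d\gamma\to0$, and by interpolation $f\to1$ in $L^\ell(\gamma)$. By H\"older's inequality, the generic tuples contribute $\nu^\ell$, up to an error that vanishes as $n\to\infty$ and then $\epsilon\to0$.

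\smallskip\noindent\emph{Other tuples.}
A tuple containing two complementary sets contributes nothing. Indeed, then $n=2k$ and $Z_{I^c}=-Z_I$, while $A\cap(-A)=\emptyset$ because $A$ is convex and misses $0$. From each remaining non-generic tuple, choose a maximal subtuple whose vectors $b_I$ are linearly independent. Call it $I_1,\dots,I_j$.

This subtuple is not generic. If it were, then $j<\ell$, and some other member $J$ of the tuple would satisfy $\one_J=c_0\one+\sum_{i\le j}c_i\one_{I_i}$. Evaluating at the indices provided by genericity shows that $c_0$ and every $c_0+c_i$ lie in $\{0,1\}$. If $c_0=0$, comparing sizes gives $J=I_i$ for some $i$, a contradiction. If $c_0=1$, then $J^c$ is a disjoint union of $t\le\ell-1$ of the $I_i$, and $t\ge2$ since there is no complementary pair. Then $a=1/(t+1)\ge1/\ell$, so two disjoint sets have $|\rho|=a/(1-a)>\epsilon$. This is again a contradiction.

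A subspace of dimension $j+1$ contains at most $2^{j+1}$ zero-one vectors. So there are at most $O(e^{-\Omega(L)}N^j)$ remaining tuples with a given $j$.

The vectors $\one,\one_{I_1},\dots,\one_{I_j}$ are linearly independent, so their matrix has an invertible $(j+1)\times(j+1)$ submatrix. There are only finitely many zero-one matrices of this size. Hence $|\sum_ic_i(\one_{I_i}-a\one)|^2\ge C_\ell^{-2}\sum_ic_i^2$ for a constant $C_\ell\ge1$, and the correlation matrix of the subtuple dominates $\Id/(C_\ell^2k)$. Splitting off independent Gaussians as above and using Lemma~\ref{lem:ball}(b),
\[
\P[Z_{I_1},\dots,Z_{I_j}\in A]\le\gamma(C_\ell\sqrt k\,K)^j\le(2k)^{O(1)}\gamma(A)^j .
\]
The total contribution of these tuples is at most $(2k)^{O(1)}e^{-\Omega(L)}$. This tends to $0$, because $L\ge k\log2$ and $L\ge\log n$.
\end{proof}

\end{document}
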